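# ON THE CLASSIFICATIONS RECOGNIZABLE BY THE ALGORITHM "CORE-n" IN THE PRESENCE OF REDUNDANT DESCRIPTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d$ be the least degree of a polynomial separating two classes of binary vectors. The pattern recognition algorithm "Core-n" cannot recognize the classification if $n<d$. We prove that it recognizes it without error for every $n\ge d+13$, provided sufficiently many non-informative descriptors are added to the coding and the learning material is suitably chosen. The constant 13 cannot be replaced by 0. The number of added descriptors must sometimes be exponentially large, and the recognition is in general not stable.

## 0. Introduction.

The algorithm "Core-n" (Bongard, 1967) classifies binary vectors by an unweighted vote of short conjunctions, selected by their frequencies in the learning material. It is best known for the recognition of earthquake-prone areas (Gelfand et al., 1976).

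Zheligovsky & Schwarz (1997) asked which classifications the algorithm can recognize, and how this is affected by redundant descriptors. They settled the first question for $n=1$ and surjective coding. For larger $n$ they showed that a recognizable class is defined by a polynomial inequality of degree at most $n$, and they found the restrictions on its coefficients for $n=2$. Their computations show that these necessary conditions are not sufficient. Their sufficient conditions concern special sets: hyperfaces, their unions and certain hypercylinders. The difficulty is that the coefficients of the polynomial are not at the user's disposal. All of them are produced from one learning material by the same few thresholds.

It is shown here that, once enough redundant descriptors are present, the degree of a separating polynomial is the only obstacle to recognition, up to an additive constant. The results are as follows.

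i. For any coding and any classification, the least $n$ for which recognition is possible, with some number of redundant descriptors and some learning material, lies between $d$ and $d+13$ (Theorem 1). In particular, in this sense Core-14 recognizes every linearly separable classification.

ii. For almost every classification of the $M$-dimensional hypercube this least $n$ is $M/2+O(1)$ (Corollary 2).

iii. Redundant descriptors, which carry no information about the classes, can lower the required $n$ from a power of $M$ to a constant. For this the learning material has to depend on them (Theorem 3).

The choice of examples for a given learner is the subject of the theory of teaching (Goldman & Kearns, 1995). A different benefit of irrelevant variables in voting, for random examples, was found by Helmbold & Long (2012). To the best of our knowledge, no converse to the polynomial condition was known for Core-n beyond the cases mentioned above.

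### 0.1. The algorithm.

Objects are vectors of a set $O\subset X^M=\{0,1\}^M$, whose components are called *descriptors*. A *classification* is a partition $O=C_1\sqcup C_2$ into non-empty classes. The coding is *surjective* if $O=X^M$; this is not assumed.

**Definition 1.** A *pattern* of *rank* $k$ is an assignment of binary values to $k$ distinct descriptors. A vector *possesses* the pattern if it has these values.

A pattern $\sigma$ is identified with the set (hyperface) of vectors possessing it, and $\sigma(v)$ is the indicator function of this set. The union of assignments $\sigma$ and $\zeta$ on disjoint sets of descriptors is written $\sigma\zeta$; either part may be empty. For a function $w\ge0$ on vectors, $w(\sigma)=\sum_{v\in\sigma}w(v)$.

A *learning material* consists of sets $L_1\subset C_1$ and $L_2\subset C_2$. Put $N_i(\sigma)=|L_i\cap\sigma|$. A pattern of rank from 1 to $n$ *characterizes* $C_i$ if $N_i(\sigma)\ge A_i$ and $N_{3-i}(\sigma)\le R_i$. Let $E_i(v)$ be the number of such patterns possessed by $v$. Core-n attributes $v$ to the first class if $E_1(v)-E_2(v)\ge\Delta$, and to the second class otherwise.

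**Definition 2.** A classification is *recognizable* by Core-n if every object is attributed correctly for some learning material and some $A_1,R_1,A_2,R_2,\Delta$. It is *self-recognizable* if one can take $L_i=C_i$.

Recognition is *stable* if it remains possible after any enlargement of $L_i$ within $C_i$. Stability implies self-recognizability.

### 0.2. Redundant descriptors and the degree of a classification.

**Definition 3.** The *extension* of a classification by $D$ redundant descriptors is the classification $(C_1\times X^D)\sqcup(C_2\times X^D)$.

Thus to recognize an extension, the algorithm must attribute every object correctly for all $2^D$ values of the added descriptors.

**Definition 4.** A real polynomial *separates* the classes if it is positive on $C_1$ and negative on $C_2$. The *degree* of the classification is the least degree of a separating polynomial.

This is the threshold degree, introduced under the name of order by Minsky & Papert (1969).

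## 1. A criterion for recognizability.

**Theorem 1.** Let $O=C_1\sqcup C_2$ be a classification of degree $d$.

i. If $n<d$, no extension of it is recognizable by Core-n.

ii. If $n\ge d+13$, its extension by $D$ redundant descriptors is recognizable by Core-n for all sufficiently large $D$. One can take $A_1=A_2=A$, $R_1=R_2=A-1$ and $\Delta=0$ for a suitable integer $A$.

**Remark 1.** With these parameters no pattern characterizes both classes, and

$$E_1(v)-E_2(v)=\sum_\sigma\big([N_1(\sigma)\ge A]-[N_2(\sigma)\ge A]\big)\,\sigma(v).\tag{1}$$

Here and below square brackets denote the indicator of a condition.

**Corollary 1.** Suppose there exist probability distributions on $C_1$ and on $C_2$ which agree on every pattern of rank at most $n$. Then no extension is recognizable by Core-n. If no such distributions exist, all sufficiently large extensions are recognizable by Core-$(n+13)$.

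**Proof.** By Gordan's theorem such distributions exist if and only if $d>n$ (see Theorem 2.2 in Sherstov, 2013).▷

The "chessboard" obstruction of Zheligovsky & Schwarz (1997, Theorem 4) is an instance in which both distributions are uniform.

**Corollary 2.** Denote by $n^*$ the least $n$ for which some extension of a classification of $X^M$ is recognizable by Core-n.

i. The proportion of classifications with $\lfloor M/2\rfloor\le n^*\le\lceil M/2\rceil+13$ tends to 1 as $M\to\infty$.

ii. If a class is a union of $s\ge2$ hyperfaces of arbitrary codimensions, then $n^*=O(M^{1/3}\log s)$.

iii. If $M$ is even and $C_1$ consists of the vectors with a majority of ones in each of two halves of the descriptors, then $n^*=\Theta(\log M)$.

**Proof.** In these three cases the degree is, respectively, $\lfloor M/2\rfloor$ or $\lceil M/2\rceil$ for almost all classifications (Anthony, 2026), $O(M^{1/3}\log s)$ (Klivans & Servedio, 2004), and $\Theta(\log M)$ (Beigel et al., 1995; Sherstov, 2013).▷

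**Proof of Theorem 1, part i.** An integer $\Delta$ can be assumed. Set the redundant descriptors to zero. Then $E_1-E_2-\Delta+\frac12$ is a separating polynomial of degree at most $n$.▷

The proof of part ii occupies Sections 2-5. It uses only an upper bound for the degree, so in these Sections we put

$$d=n-13\ge1,\qquad t=d+7=n-6.$$

By (1), a pattern does not affect the vote if it is frequent in both classes or rare in both. The plan is to bring a chosen family of patterns to the threshold while making all other patterns harmless.

Section 2 shows how a pattern at the threshold can be given a fractional vote, at the cost of 2 in rank. Section 3 supplies rare patterns which nevertheless cover the hypercube. At the cost of 4, they allow different sets of objects to be treated independently. In Section 4 a separating polynomial is written as a combination of patterns that the learning material can avoid, at the cost of 7. Section 5 combines these constructions.

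## 2. Voting with fractional weights.

For $0<\eta<\frac12$ and $y\ge0$, let $F_\eta(y)$ be the probability that $y(1+\eta\theta)\ge1$, where $\theta$ is uniformly distributed on $[-1,1]$. The function $F_\eta$ is continuous and non-decreasing. It vanishes for $y\le1/(1+\eta)$ and equals 1 for $y\ge1/(1-\eta)$.

The following Lemma is a form of dithering (Roberts, 1962).

**Lemma 1.** Let $C_1'\sqcup C_2'$ be a classification in some hypercube, and let $B$ be a constant. Suppose that for every sufficiently small $\eta$ there exist functions $w_i\ge0$ supported on $C_i'$, each of total weight at most $B$, with the following properties.

a. For every pattern $\pi$ of rank less than $n-2$, either $w_1(\pi),w_2(\pi)\le\frac32$, or $w_i(\pi)\ge2^n$ for each class $C_i'$ that $\pi$ meets.

b. The sum

$$V(v)=\sum_{\operatorname{rank}\pi\le n-2}\big(F_\eta(w_1(\pi))-F_\eta(w_2(\pi))\big)\,\pi(v)\tag{2}$$

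is at least $\frac14$ on $C_1'$ and at most $-\frac14$ on $C_2'$.

Then all sufficiently large extensions of $C_1'\sqcup C_2'$ are recognizable by Core-n, with parameters as in Theorem 1.

**Proof.** Write the $D$ added descriptors as signs $z_j=\pm1$. Choose numbers $\theta_{jl}$, $j<l$, independently and uniformly in $[-1,1]$. For a fixed $z$ the numbers $\theta_{jl}z_jz_l$ are again independent and uniform. By the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990), their empirical distribution function deviates from the uniform one by more than $D^{-1/4}$ with probability at most

$$2\exp\left(-2\binom D2D^{-1/2}\right)=o(2^{-D}).$$

Fix $\theta_{jl}$ so that this happens for no $z$.

Put $\eta=D^{-3}$, $A=\lceil2^{D/2}\rceil$ and

$$\rho(z)=2^{-D}\Big(1+\eta\sum_{j<l}\theta_{jl}z_jz_l\Big).$$

This is a probability distribution, and $|2^D\rho(z)-1|\le1/D$. Include each $(v,z)$ in $L_i$ independently with probability $4Aw_i(v)\rho(z)$, which is less than 1 for large $D$.

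Each count $N_i$ has variance at most $4AB$, and the number of patterns of rank at most $n$ is polynomial in $D$. Hence by Chebyshev's inequality the learning material can be chosen so that

$$\big|N_i(\pi\zeta)/A-4w_i(\pi)\rho(\zeta)\big|\le A^{-1/3}\tag{3}$$

for all such patterns $\pi\zeta$, where $\zeta$ is the part on the added descriptors.

Consider the terms of (1) for a vector $(v,z)$. Those with $\operatorname{rank}\zeta\le1$ contribute $O(D)$.

If $\zeta$ fixes two descriptors $z_j,z_l$, then $4\rho(\zeta)=1+\eta\theta_{jl}z_jz_l$. Since $A^{-1/3}=o(\eta)$, the proportion of pairs $j<l$ for which $N_i(\pi\zeta)\ge A$ is $F_\eta(w_i(\pi))+o(1)$, uniformly in $z$. These terms therefore contribute $\binom D2(V(v)+o(1))$.

If $\operatorname{rank}\zeta\ge3$, condition a applies to $\pi$. In its first alternative, (3) gives $N_i/A\le\frac34+o(1)$ for both classes. In the second, (3) gives $N_i\ge A$ for the class containing $v$. In either case the term vanishes or favours the correct class.

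Thus for large $D$ the sum (1) is positive on $C_1'\times X^D$ and negative on $C_2'\times X^D$.▷

## 3. Rare patterns covering the hypercube.

We use the inconsistent systems of parity conditions of Tseitin (1968).

**Definition 5.** Let $k\ge4$, and let $q>n^2$ be even. A *$k$-grid* is a set of descriptors placed on the edges of the square lattice on the $q\times q$ torus. A horizontal edge carries one descriptor. The edges of each column carry alternately $\lfloor k/2\rfloor-1$ and $\lceil k/2\rceil-1$ descriptors. One node has charge 1, and the others have charge 0. A node is *violated* if the sum of the $k$ descriptors on its four edges differs from its charge modulo 2. An assignment of these $k$ descriptors which violates the node is a *node pattern*.

Every descriptor is counted at two nodes, so the number of violated nodes is odd. Hence every vector possesses a node pattern.

Let $\nu$ be the following distribution. A node is chosen uniformly, and then an assignment is chosen uniformly among those violating this node only. Such assignments exist, because on a connected graph the parity conditions are solvable whenever the total charge is even.

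Consider a pattern $\xi$ of rank at most $n$ on the grid, and delete the edges all of whose descriptors are fixed by $\xi$. The intact rows and columns lie in one component of the remaining graph. The other components, called *small*, contain at most $n^2$ nodes in total. Call $\xi$ *forcing* if for some small component the charges of its nodes and the descriptors on its boundary edges have an odd sum.

**Lemma 2.** Let $\xi$ be a pattern of rank at most $n$ on a $k$-grid.

i. If $\xi$ is forcing, then $\operatorname{rank}\xi\ge k$. The forcing patterns of rank $k$ are exactly the node patterns.

ii. If $\xi$ is forcing, $\nu(\xi)\le n^2/q^2$. Otherwise $\nu(\xi)\ge4^{-\operatorname{rank}\xi}$.

iii. If $\xi$ is non-empty, $\nu(\xi)\le\frac12$. For $k=4$ every node pattern has probability $1/(8q^2)$.

**Proof.** i. The boundary of a single node carries $k$ descriptors. A small component has at least two boundary edges in each row and in each column that it meets. If it has more than one node, it thus has at least six boundary edges, at least two of them vertical. They carry at least $2(\lfloor k/2\rfloor-1)+4>k$ descriptors.

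ii. A forcing pattern confines the violated node to the small components. If $\xi$ is not forcing, it is compatible with any choice of the violated node in the large component, since the parity conditions are then solvable in every component. For each such choice the assignments form an affine space over $\mathbb F_2$, in which $\xi$ has probability at least $2^{-\operatorname{rank}\xi}$. The large component contains at least half of the nodes, and the bound follows (it is trivial for the empty pattern).

iii. Changing one descriptor on each edge of a cycle preserves $\nu$. Any two edges at a node lie on a cycle. Hence each descriptor is uniformly distributed, and for $k=4$ the eight node patterns at a node are equiprobable.▷

## 4. Representation of a polynomial by avoidable patterns.

**Definition 6.** A pattern on $X^M$ is *pure* in a set $U\subset O$ if it meets exactly one of the sets $U\cap C_1$ and $U\cap C_2$.

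Throughout this Section $U$ is a non-empty subset of $O$ in which no pattern of rank at most $t$ is pure. Put $m=2t\ge16$.

Expand a separating polynomial in products of the functions $1-2x_j$, make its coefficients rational by a small perturbation, and multiply it by a suitable large integer. This yields

$$p(x)=\sum_{g=1}^G\kappa_g(x),\qquad\kappa_g(x)=\pm\prod_{j\in T_g}(1-2x_j),\quad|T_g|\le d,$$

where terms may repeat, $p\ge m+1$ on $C_1$ and $p\le-m-1$ on $C_2$.

### 4.1. The network.

New descriptors are arranged into the following elements.

A *wire* consists of three descriptors. Its value, 0 or 1, is their sum modulo 2.

A *switch* has two incoming wires, two outgoing wires and one further descriptor, its *control*. It links the incoming wires to the outgoing ones directly or crosswise, according to the control. The values of linked wires need not agree. A link from a value $y$ to a value $y'$ has the *defect* $y-y'$.

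A *round* on a given number of lines is a sequence of switches, each acting on two lines, which can realize every permutation of the lines. Sufficiently many passes of adjacent transpositions form a round. A *net* consists of $t+1$ consecutive rounds; its wires are the segments into which the switches cut the lines.

The sum of the defects in a round equals the number of ones entering it minus the number of ones leaving it. Choosing a permutation which matches as many ones as possible, we obtain the following property.

(P) Whatever values enter and leave a round, its controls and inner wires can be set so that every non-zero defect has the sign of this difference. In particular, all defects can be made zero if the difference is zero.

A *block* consists of seven descriptors $b_u$ indexed by the non-zero vectors $u\in\mathbb F_2^3$. As in the Hamming code, its *syndrome* is $s=\sum b_uu$. For non-zero $\lambda\in\mathbb F_2^3$ put $e_\lambda=\lambda\cdot s\in\{0,1\}$. Each $e_\lambda$ depends on four descriptors, and, as an integer,

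$$\sum_\lambda e_\lambda=4-4[s=0].\tag{4}$$

For each term $\kappa_g$ a *unit* is constructed. It has $2m$ wires called *ports*, $m$ for input and $m$ for output. Its *labels* are the patterns which fix exactly the descriptors of $T_g$ and meet $U$. To each label corresponds a net on $m+7$ lines, provided with two blocks with syndromes $s,s'$ and values $e_\lambda,e'_\lambda$. The first $m$ inputs and outputs of the net are the ports. Its other seven inputs and outputs are linked to the blocks as follows:

- if $\kappa_g=1$ on the label, links go from $e_\lambda$ to the inputs and from the outputs to $1-e_\lambda'$;
- if $\kappa_g=-1$ on the label, links go from $1-e_\lambda$ to the inputs and from the outputs to $e_\lambda'$.

Finally, the *comparator* has $d$ descriptors forming an *address*. To each of the $2^d$ addresses corresponds a net on $mG$ lines. Its inputs are the output ports of all units, and its outputs are their input ports.

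Different nets share only ports. All other descriptors of a net, including those of its blocks, are *private* to it. Let $Z$ be the hypercube of all the new descriptors. For $(x,z)\in U\times Z$, the *active* nets are those whose labels $x$ possesses, one in each unit, and the comparator net with the address contained in $z$.

**Definition 7.** A *tile* $\tau$ of a net is a pattern of one of the following three forms.

1. It fixes a control and two wires linked by it, with a non-zero defect.
2. It fixes the four descriptors of some $e_\lambda$ or $e'_\lambda$ and the wire linked to it, with a non-zero defect.
3. It fixes a block, with zero syndrome.

Its *coefficient* $\beta(\tau)$ is the defect in the first two cases, and $4\kappa_g$ in the third.

Every tile has rank 7. It contains at most one port, and hence at least four private descriptors.

**Lemma 3.** For all $(x,z)\in U\times Z$,

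$$\sum_\tau\beta(\tau)\,\tau(z)=p(x),\tag{5}$$

where the sum is over the tiles of the active nets.

**Proof.** Let $I_g$ and $J_g$ be the sums of the values of the input and of the output ports of unit $g$. By (4), the defects in its active net add up to

$$I_g-J_g+\kappa_g(x)\big(1-4[s=0]-4[s'=0]\big).$$

Hence the tiles of this net contribute $\kappa_g(x)+I_g-J_g$. Those of the comparator contribute $\sum_g(J_g-I_g)$.▷

### 4.2. Completion of patterns.

**Definition 8.** For $(x,z)\in U\times Z$, a tile of an active net is *forbidden* if it belongs to a unit, or if its coefficient and $p(x)$ have opposite signs. The vector is *clean* if it possesses no tile of an active net of a unit. It is *regular* if it possesses no forbidden tile. The set of regular vectors with $x\in C_i$ is denoted by $H_i$.

**Lemma 4.** Fix $x\in U$ and an address. Let $\zeta$ be a pattern on the descriptors of the active nets.

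i. The pattern $\zeta$ can be completed to a regular vector in each of two cases: if it has rank at most 7 and is not a tile; or if it has rank at most $t$ and fixes no whole wire and no whole block.

ii. If $\zeta$ is a tile, it can be completed to a vector possessing no forbidden tile different from $\zeta$.

iii. Any values of the ports of unit $g$ with $J_g-I_g=\kappa_g(x)$ can be completed in its active net without tiles. Any values of all ports with $p(x)\sum_g(J_g-I_g)\ge0$ can be completed in the comparator without forbidden tiles.

**Proof.** Part iii follows from (P) and (4), the syndromes being chosen non-zero.

In parts i and ii, a wire which is only partly fixed can still take either value, and is regarded as free. Each active net has $t+1$ rounds. A control belongs to one of them and a wire to at most two, so some round contains no fixed control or wire. Remove the switches and inner wires of one such round from each active net.

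For any setting of the remaining controls, the remaining wires fall into disjoint paths of links, called *strands*. Each strand has exactly one end at the removed round of a unit. Its other end is at the removed round of the comparator, or is linked to a block.

In part i, we claim that the controls and blocks can be chosen consistently with $\zeta$ so that all syndromes are non-zero and no strand is prescribed two different values by fixed wires and blocks. Start from any setting of the free controls. Three possibilities arise.

1. No wire is fixed. A block either has a free descriptor or is fixed with a non-zero syndrome, so all syndromes can be made non-zero. A strand is prescribed at most one value.

2. One wire is fixed, together with at most four other descriptors. A conflict is possible only if its strand is linked to some $e_\lambda$. This block has at least three free descriptors, so its syndrome ranges over an affine space of dimension at least 2. If one of the four descriptors of $e_\lambda$ is free, at least two syndromes give the required value, and one of them is non-zero.

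   Otherwise $\zeta$ consists of the wire and these four descriptors. If the wire is linked directly to $e_\lambda$, the values agree, because $\zeta$ is not a tile. If not, change the control of a switch between them. The strand of the wire is then no longer linked to $e_\lambda$, and the preceding argument applies.

3. Two wires are fixed, together with at most one other descriptor. Suppose they lie on one strand. If a switch between them has a free control, changing it puts them on different strands. Otherwise they are linked by a single switch with a fixed control, and their values agree, because $\zeta$ is not a tile. There remain at most two conditions on distinct values $e_\lambda$. Every block has at least six free descriptors, so its syndrome is arbitrary, and these conditions have a non-zero solution.

This proves the claim. In part ii, if $\zeta$ has the third form, its block keeps the zero syndrome. Otherwise cut the strand at the link specified by $\zeta$, and give each part the value prescribed by $\zeta$. This either imposes one condition on a wholly free block or leaves every block with at least three unconstrained descriptors, so all syndromes can be made non-zero.

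On either side of the removed round of a unit, at most 9 of the $m+7\ge18$ strands now have prescribed values. Give values to the others so that exactly 9 ones enter the round and 9 leave it. By (P) the round can be restored without defects.

It remains to restore the round of the comparator. By (5), the sum of its defects is $p(x)$ in part i and $p(x)-\beta(\zeta)$ in part ii. Both numbers have the sign of $p(x)$, and (P) completes the proof.▷

### 4.3. Weights of patterns.

A *copy* of a tile $\tau$ of the net with label $\sigma$ is a pattern $\sigma'\tau$ of rank at most $t$, where $\sigma'$ is a pattern on $X^M$ with $\sigma'\cap U=\sigma\cap U$. In particular, $\sigma\tau$ is a copy.

**Lemma 5.** Every pattern $\pi$ of rank at most $t$ on $X^M\times Z$ is of one of four types.

I. It meets both $H_1$ and $H_2$.

II. It consists of a tile $\tau$ of the comparator and the address of its net. Then it has rank $t$. It meets only $H_1$ if $\beta(\tau)=1$, and only $H_2$ if $\beta(\tau)=-1$.

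III. It is a copy of a tile of a unit.

IV. It is not a copy, and no clean vector possesses it.

Moreover, there exist functions $\mu_i\ge0$ on $(U\cap C_i)\times Z$ such that $\mu_i(\pi)=1$ for type III, $\mu_i(\pi)<1$ for type IV, and $\mu_i(\pi)=0$ for the patterns of type II which do not meet $H_i$.

**Proof.** Define $\mu_i=\sum_g\mu_{i,g}$, where $\mu_{i,g}$ gives the total weight $2^7$ to each label $\sigma$ of unit $g$ and distributes it as follows:

- $x$ is uniform in $\sigma\cap U\cap C_i$, which is non-empty because $\sigma$ is not pure;
- all descriptors of unit $g$ are independent and uniform;
- given $x$, the other units are independent, and each is uniform among its states with no tile in the active net;
- the address and the private descriptors of the comparator are uniform among those giving no forbidden tile of the comparator.

The last step is possible for every address by Lemma 4.iii, since the sum $\sum(J-I)$ over all units differs from $p(x)$ by at most $m+1$. The assertions on type II follow from this construction and Lemma 4.ii. A copy of a tile of unit $g$ receives the weight $2^7\cdot2^{-7}=1$ from $\mu_{i,g}$ and nothing from the other terms.

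Now write $\pi=\sigma'\zeta$, where $\zeta$ is the part on $Z$. If $\sigma'$ misses $U$, then $\pi$ is of type IV and has zero weight. Assume that $\sigma'$ meets $U$; it then meets $U$ in both classes. Consider two cases.

*Case 1. For every address compatible with $\zeta$, a private descriptor of its net occurs in $\zeta$.*

Let $\zeta$ fix $d-j$ descriptors of the address. For any $x\in\sigma'\cap U$ and any of the $2^j$ compatible addresses, the part of $\zeta$ in the active nets has rank at most

$$7+j-(2^j-1)\le7.$$

If this part is not a tile, it can be completed by Lemma 4.i. If it is a tile, it is a tile of the comparator, and $j\le1$. For $j=0$ the pattern $\pi$ is of type II. For $j=1$ the net of the other compatible address has only one private descriptor in $\zeta$, so with that address Lemma 4.i applies. Hence $\pi$ is of type I or II.

*Case 2. For some compatible address, no private descriptor of its net occurs in $\zeta$.*

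For a label $\sigma$, let $\zeta_\sigma$ be the part of $\zeta$ in its net, ports included. Call $\sigma$ *bad* if $\zeta_\sigma$ cannot be completed in this net without tiles. Labels of different units are counted separately.

If a clean vector $(x,z)$ possesses $\pi$, then $x$ possesses no bad label. Conversely, let $x\in\sigma'\cap U$ possess no bad label. Complete the units without tiles. Then $\sum(J_g-I_g)=p(x)$, and Lemma 4.iii yields a regular vector $(x,z)$ possessing $\pi$.

For a bad label, $\zeta_\sigma$ has the following properties. By Lemma 4.i it fixes a whole wire or a whole block, and it either is a tile or has rank at least 8. It also contains a private descriptor. Indeed, otherwise it fixes at most $t/3$ ports, the other ports can be chosen so that $J_g-I_g=\kappa_g$, and Lemma 4.iii applies.

The number of bad labels is therefore at most $\operatorname{rank}\zeta$. To avoid a label it suffices to contradict one of its values. Hence the vectors of $\sigma'$ possessing no bad label form a union of hyperfaces of codimension at most $t$. None of them is pure in $U$. If one of them meets $U$, then $\pi$ is of type I. Otherwise $\pi$ is of type III or IV, and it remains to estimate its weight.

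Let $h\ge1$ units have bad labels. If a vector in the support of $\mu_{i,g}$ possesses $\pi$, then its part $x$ possesses a bad label, and this label can only belong to unit $g$. Suppose unit $g$ has $b\ge1$ bad labels and contains $r$ descriptors of $\zeta$.

In each of the other $h-1$ units, $\zeta$ fixes a whole wire or block. Absence of tiles depends only on controls, values of wires and syndromes. So the descriptors of this wire or block agree with $\zeta$ with probability at most $\frac14$. Consequently

$$\mu_{i,g}(\pi)\le b\,2^{7-r}\,4^{1-h}.$$

If some $\zeta_\sigma$ with a bad label $\sigma$ has rank at least 8, then $r\ge8+(b-1)$. If all of them are tiles, then $r\ge7+4(b-1)$. Thus $b\,2^{7-r}\le\frac12$, unless $b=1$ and $r=7$. Also $h\,4^{1-h}\le\frac12$ for $h\ge2$. Therefore $\mu_i(\pi)\le\frac12$, unless there is just one bad label $\sigma$ and the part of $\zeta$ in its unit $g$ is a tile $\tau$.

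In this last situation $\sigma'\cap U\subset\sigma$, and $\mu_i(\pi)$ is the probability of $\pi$ under $\mu_{i,g}$ conditioned on $\sigma\tau$. If $\pi$ is not a copy, this probability is less than 1, for one of two reasons.

If $\sigma'\cap U\ne\sigma\cap U$, some pattern consisting of $\sigma$ and the opposite of one value of $\sigma'$ meets $U$. Its rank is at most $d+1$, so it meets $U\cap C_i$ and has positive conditional probability.

If $\zeta$ fixes a descriptor outside unit $g$, the opposite value of this descriptor has positive conditional probability. For another unit this follows from Lemma 4.i and the fact that inactive nets are unconstrained. For the comparator it holds because each of its $2^d\ge2$ addresses can be used.▷

## 5. Construction of the learning material.

By Lemma 1, it suffices to construct functions $w_1,w_2$ with properties a and b for one extension of the classification.

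### 5.1. Removal of pure patterns.

We proceed as in the greedy construction of a decision list (Rivest, 1987). Put $U_1=O$. If some pattern of rank at most $t$ is pure in $U_j$, let $r_j\ge0$ be the least rank of such a pattern. Obtain $U_{j+1}$ by deleting from $U_j$ all vectors possessing a pattern of rank $r_j$ that is pure in $U_j$. After $J\ge0$ steps one arrives at a set $U=U_{J+1}$ in which no pattern of rank at most $t$ is pure.

Apply Section 4 to $U$. (If $U$ is empty, omit $Z$, $\omega_i$ and group 0 below, and put $\delta=\frac14$.) Let $N$ be the number of tiles. By Lemma 5, one can choose $0<\delta\le\frac14$ so that

$$\mu_i(\pi)+2\delta N\le1-\delta\quad\text{for all }\pi\text{ of type IV}.$$

Consider the pairs $(i,\tau)$ such that the tile $\tau$, when active, is forbidden for objects of $C_i$. For each of them, Lemma 4.ii provides a vector $v_{i,\tau}\in(U\cap C_i)\times Z$ possessing $\tau$ as its only forbidden tile. Put $K=8^n$ and

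$$\omega_i=K\,\mathbf 1_{H_i}+(1-\delta)\mu_i+\sum_\tau\gamma_{i,\tau}\,\mathbf 1_{\{v_{i,\tau}\}}.$$

The numbers $\gamma_{i,\tau}$ will be chosen in $[0,2\delta]$ for tiles of units and in $[0,2]$ for tiles of the comparator. For the latter tiles the vectors $v_{i,\tau}$ are clean. Hence Lemma 5 gives the values in Table 1.

Table 1. Weights of patterns of rank at most $t$.

| Type of $\pi$ | $\omega_i(\pi)$ |
|---|---|
| I | at least $K$ |
| II, with tile $\tau$ | $\gamma_{i,\tau}$ if $\tau$ is forbidden for $C_i$; at least $K$ otherwise |
| III, a copy of $\tau$ | $1-\delta+\gamma_{i,\tau}$ |
| IV | at most $1-\delta$ |

### 5.2. The functions $w_i$.

Add $J+1$ groups of grids, all with the same $q$. Group 0 is a single 4-grid. For $1\le j\le J$, group $j$ consists of $Q_j$ grids with $k=n-2-r_j\ge4$.

Let $\nu_*$ be the product of the distributions $\nu$ over all grids. Let $\nu_j$ be obtained from $\nu_*$ by replacing $\nu$ with the uniform distribution on each grid of group $j$. Let $u$ be the uniform distribution on $Z$. Define

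$$w_i=16\,\omega_i\otimes\nu_0+K\,\mathbf 1_{C_i}\otimes u\otimes\nu_*+K\sum_{j=1}^J\mathbf 1_{U_j\cap C_i}\otimes u\otimes\nu_j.\tag{6}$$

The total weight of $w_i$ has a bound $B$ independent of $q$, $Q_j$ and $\gamma_{i,\tau}$. Fix $q$ so that $Bn^2/q^2\le\delta/2$. Let $\eta$ be so small that

$$F_\eta(1-\delta/2)=0,\qquad F_\eta(1+\delta)=1.$$

### 5.3. Verification of the conditions of Lemma 1.

Consider a pattern $\pi\xi$ of rank at most $n-2$, where $\xi$ is its part on the grids. Let $\sigma$ be the part of $\pi$ on $X^M$. Call a group *forced* if $\xi$ is forcing on one of its grids. By Lemma 2.ii, the terms of (6) which have the distribution $\nu$ on a forced group give this pattern a total weight of at most $\delta/2$. Four possibilities arise.

1. *No group is forced.* If $\sigma$ meets $C_i$, the second term of (6) gives $w_i(\pi\xi)\ge K4^{-n}=2^n$. Otherwise $w_i(\pi\xi)=0$. Condition a holds, and for every object the corresponding term of (2) vanishes or has the correct sign.

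2. *Two or more groups are forced.* Both weights are at most $\delta/2$. Condition a holds, and the term of (2) vanishes.

3. *Only a group $j\ge1$ is forced.* Then $\operatorname{rank}\pi\le r_j$ by Lemma 2.i. The weight $w_i(\pi\xi)$ is at least $2^n$ if $\sigma$ meets $U_j\cap C_i$, and at most $\delta/2$ otherwise. If $\sigma$ is not pure in $U_j$, condition a holds and the term of (2) vanishes. If $\sigma$ is pure, then $\pi=\sigma$ has rank $r_j$ and $\xi$ is a node pattern. The total rank is $n-2$, so condition a imposes nothing. The pattern casts one vote for the class that $\sigma$ meets in $U_j$.

4. *Only group 0 is forced.* Then $\operatorname{rank}\pi\le t$, and

$$w_i(\pi\xi)=c\,\omega_i(\pi)+\varepsilon_i,\qquad c=16\,\nu_0(\xi),\quad0\le\varepsilon_i\le\delta/2.$$

By Lemma 2, if $\xi$ is a node pattern then $c=1$, and $\varepsilon_i=\varepsilon_i(\pi)$ depends neither on $\xi$ nor on the numbers $\gamma$. For any other $\xi$ one has $4^{-n}\le c\le\frac12$.

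In the fourth case, Table 1 shows that both weights are at least $2^n$ for type I, and both are at most $\frac32$ for types III and IV. For type II the total rank is $n-2$. So condition a holds in all cases. Furthermore, both weights are at most $1-\delta/2$ for type IV, and for type III with $c\le\frac12$. Thus the term of (2) can be non-zero only if $\xi$ is a node pattern and $\pi$ is of type II or III.

We now choose the numbers $\gamma$. For a tile $\tau$ of a unit, consider the sums over its copies

$$\Phi_i=\sum_\pi F_\eta\big(1-\delta+\gamma_{i,\tau}+\varepsilon_i(\pi)\big).$$

The sum $\Phi_i$ is a continuous function of $\gamma_{i,\tau}$ alone. It vanishes at $\gamma_{i,\tau}=0$ and is at least 1 at $\gamma_{i,\tau}=2\delta$. Since $|\beta(\tau)|\le4$, one can arrange that $\Phi_1-\Phi_2=\beta(\tau)/4$.

For a tile $\tau$ of the comparator, let $\pi$ be the corresponding pattern of type II, and let $C_i$ be the class for which $\tau$ is forbidden. Choose $\gamma_{i,\tau}\in[0,2]$ so that $F_\eta(\gamma_{i,\tau}+\varepsilon_i(\pi))=\frac34$. The value of $F_\eta$ for the other class is 1, so the coefficient in (2) is again $\beta(\tau)/4$.

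Denote by $V_j$ the part of (2) due to the patterns for which only group $j$ is forced. All copies of a tile coincide on $U\times Z$. Hence by Lemma 3

$$V_0=\tfrac14\,\ell\,p(x)\quad\text{for }x\in U,\tag{7}$$

where $\ell\ge1$ is the number of violated nodes of the grid of group 0.

For $j\ge1$, the sum $V_j$ vanishes if $x\in U_{j+1}$. If $x\in U_j\setminus U_{j+1}$, all its non-zero terms have the correct sign. There are at least $Q_j$ of them, because every grid has a violated node.

The non-zero terms of $V_j$, $j\ge0$, involve no grids of other groups. So $|V_j|$ has a bound independent of $\eta$ and of the sizes of the other groups. Choose $Q_J,Q_{J-1},\dots,Q_1$ in this order, so that $Q_j$ exceeds by at least 1 the sum of these bounds for $V_{j+1},\dots,V_J$ and $V_0$.

If $x\in U_j\setminus U_{j+1}$, then $V_1,\dots,V_{j-1}$ vanish and $V_j$ outweighs the remaining parts. If $x\in U$, then $V_1,\dots,V_J$ vanish and (7) applies. The patterns with no forced group can only help. Thus condition b holds for all values of the added descriptors.

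The set of descriptors and the bound $B$ do not depend on $\eta$, so Lemma 1 applies. This completes the proof of Theorem 1.▷

## 6. Limits of the criterion.

The constant 13 has not been optimized, but some loss in rank is unavoidable.

**Theorem 2.** Fix $d\ge1$. Among the classifications of $X^M$ of degree at most $d$, the proportion of those having an extension recognizable by Core-n with some $n\le d$ tends to zero as $M\to\infty$.

**Proof.** Consider the separating polynomial from the proof of Theorem 1.i. The coefficient of a monomial of degree $d$ comes only from the $2^d$ patterns on its descriptors. It is therefore an integer of absolute value at most $2^d$, and there are $2^{O(M^d)}$ choices for all these coefficients.

The remaining coefficients range over a space of dimension $O(M^{d-1})$. The $2^M$ vectors of $X^M$ define hyperplanes in it, which cut it into $2^{O(M^d)}$ regions, and a region determines the classification. So $2^{O(M^d)}$ classifications arise. On the other hand, the binary logarithm of the number of classifications of degree at most $d$ is $(1+o(1))M^{d+1}/d!$ (Baldi & Vershynin, 2019).▷

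The next Theorem shows that both the redundant descriptors and the choice of the learning material are essential. Let $M\ge2$. Let $C_1\subset X^M$ consist of the non-zero vectors whose last non-zero descriptor has an odd index, and let $C_2=X^M\setminus C_1$. The polynomial $-1-\sum_j(-2)^jx_j$ separates the classes. By Theorem 1, all sufficiently large extensions are recognizable by Core-14.

**Theorem 3.** There is an absolute constant $c>0$ with the following properties. Suppose the extension of this classification by $D\ge0$ descriptors is recognizable by Core-n.

i. Then $\log(M+D)\ge cM/n^3$.

ii. If the learning material has the form $L_i\times X^D$, and in particular if the extension is self-recognizable, then $n\ge c\,(M/\log M)^{1/4}$.

**Proof.** Call the sum of the absolute values of the coefficients of a polynomial its *norm*. Beigel (1994) proved that an integer polynomial of degree at most $n$ separating these classes has norm $2^{\Omega(M/n^2)}$. It may be assumed that $n\le M$ and that $\Delta$ is an integer.

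i. Set the redundant descriptors to zero. Then $2(E_1-E_2-\Delta)+1$ is a separating integer polynomial of norm $(M+D)^{O(n)}$. Hence $n\log(M+D)=\Omega(M/n^2)$.

ii. Whether a pattern $\sigma\zeta$ characterizes a class now depends only on $\sigma$ and on the rank of its redundant part $\zeta$. Hence

$$E_1-E_2=\sum_{j=0}^n\binom Dj P_j(x),$$

where the $P_j$ are integer polynomials of degree at most $n$ and norm $M^{O(n)}$. Consider the system of inequalities

$$\pm\Big(y_{n+1}+\sum_{j=0}^ny_jP_j(x)\Big)\ge1,\qquad x\in X^M,$$

with the sign determined by the class of $x$. It is consistent, has $n+2$ unknowns, and has integer coefficients bounded by $M^{O(n)}$. Applying Cramer's rule to a basic solution and clearing the denominator gives an integer solution bounded by $M^{O(n^2)}$. The corresponding separating polynomial has norm $M^{O(n^2)}$, whence $n^2\log M=\Omega(M/n^2)$.▷

**Remarks.**

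2. By part i with $D=0$, this classification requires $n=\Omega((M/\log M)^{1/3})$ in its original coding, and rank 14 requires exponentially many redundant descriptors. By part ii, for large $M$ its recognition by Core-14 cannot be stable.

3. The experiments of Zheligovsky & Schwarz (1997, Section 6), in which a redundant descriptor was often harmful, use learning material of the form considered in part ii. They are therefore compatible with Theorem 1.

4. We do not know whether 13 can be replaced by 1 in Theorem 1. The Theorem also leaves open a criterion for recognizability when no descriptors may be added.
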